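\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\oP}{\overline{P}}
\newcommand{\uP}{\underline{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Memory, Localisation and Small Noise Limit of the Linear Filter for High Dimensional Noise Free Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Kalman filter of a uniformly observable noise free system is known to be stable in fixed dimension. We ask whether the optimal filter can be approximated, in mean square per coordinate and uniformly in the dimension, by using only recent observations, by using only recent and nearby observations, or by adding a small system noise. We work in discrete time with bounded, stationary, uniformly observable coefficients, and assume finite range and local observability for the spatial statements. We show that the three properties are equivalent, and hold exactly when the finite time entropy per coordinate converges uniformly. We then prove them, without a spectral gap or weak coupling, for a class of random systems whose on-site growth rates are independent with bounded densities and whose coupling is statistically homogeneous or reciprocal. In this class, observations within distance $n$ in space and time give the optimal filter up to a squared error $O(\sqrt{\log n/n})$, and system noise of size $\epsilon$ changes the long time error by $O(\log\log\frac1\epsilon/\log\frac1\epsilon)$. These rates are optimal up to the factors $\sqrt{\log n}$ and $\log\log\frac1\epsilon$. Without the symmetry assumption, all three properties can fail.
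\end{abstract}

\keywords{Kalman filter; Noise free; High dimension; Localisation; Small noise limit}

\maketitle

\section{Introduction}

The long time behaviour of the filter of Kalman and Bucy \cite{KB} is a classical subject. For observable and controllable systems, the filter forgets its initial condition exponentially fast \cite{OP}. A system with no system noise is not controllable, and its theory is more recent. Ni and Zhang \cite{NZ} derived stability of the Riccati equation from observability alone; see also \cite{RQM}. The covariance was shown in \cite{Gur,Boc} to collapse onto the unstable and neutral subspace. Reddy, Apte and Vadlamani \cite{RAV}, whose paper is our starting point, proved almost sure stability of the mean and allowed non-Gaussian initial conditions with a Gaussian component. They also showed that the small noise limit is regular if the noise free filter is exponentially stable. These results concern one system of fixed dimension.

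Their motivation is data assimilation, where the dimension is so large that the optimal filter is never computed. One discards old observations, discards distant observations (localisation), and adds artificial system noise (inflation). One would like the cost of each step, per coordinate, to be small for a window, a radius and a noise level that do not depend on the size of the system. The rigorous results on localisation known to us use stabilisability or nondegenerate system noise \cite{BPD,RvH,Tong}, or weak coupling \cite{RvH,CSW}. A noise free extended chaotic system need have none of these. Its Lyapunov exponents are expected to fill an interval as the volume grows \cite{Ruelle}, which leaves no gap at zero, and weakly stable modes can amplify system noise greatly \cite{GCB}. So the exponential stability assumed in \cite{RAV} cannot be expected to hold uniformly.

We study the three approximations in this situation, in discrete time. The coefficients are bounded, stationary and uniformly observable, and the initial law has a nondegenerate Gaussian component. For localisation we also assume finite range and local observability. Errors are averaged over the coordinates and over the coefficients.

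Our main result, Theorem~\ref{main}, concerns random systems whose on-site growth rates are independent with bounded densities. The coupling may have any strength and is either constant or a local polynomial in further such variables. It must be statistically homogeneous or reciprocal (Assumption~\ref{rand}). Then an estimate of each coordinate from the observations within distance $n$ in space and time satisfies
\[
\frac1m\,\E\big\|x^{\mathrm{loc},n}_t-\E[x_t\mid\mathcal Y_t]\big\|^2\le c\sqrt{\frac{\log n}{n}}\qquad(t\ge n\ge n_0),
\]
with $c$ and $n_0$ independent of the dimension $m$. The long time cost of system noise $\epsilon$ is at most $c\log\log\frac1\epsilon/\log\frac1\epsilon$. Theorem~\ref{sharp} gives lower bounds of order $n^{-1/2}$ and $1/\log\frac1\epsilon$ in the same class, the first for every local estimator. Theorem~\ref{open} shows that deleting one coupling from a ring can destroy all three conclusions.

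Theorem~\ref{main} does not cover the tangent dynamics of an exactly deterministic orbit. For such coefficients, and for all stationary ones, Theorem~\ref{crit} shows that the three approximations succeed or fail together, according to a criterion that does not involve the observations. Corollary~\ref{large} shows that localisation always succeeds if a large volume limit is taken before the long time limit.

Our method is to compare filters through their information rates, a viewpoint developed in \cite{MN}. This reduces the problem to the effect of small singular values on the determinant of a non-normal space-time matrix. We control that effect with Gurvits' capacity method \cite{Gurvits}, in a form close to the inequalities of \cite{AOG,SV}, and with an averaging argument in the spirit of Wegner \cite{Wegner}. The obstruction that remains is a diagonal change of scale, like the imaginary gauge field of Hatano and Nelson \cite{HN}. The symmetry assumption removes it.

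Section~\ref{S2} sets up the problem. Section~\ref{S3} treats general stationary coefficients. Section~\ref{S4} proves the main theorem, and Section~\ref{S5} contains the lower bounds and the counterexample.

\section{Problem Setup}\label{S2}

Let $\Lambda$ be a set with $m$ elements and let $(A_t,C_t)_{t\in\Z}$ be a stationary sequence of real random matrices, known to the observer. The signal $x_t\in\mathbb R^\Lambda$ and the observations are
\[
x_{t+1}=A_tx_t,\qquad y_t=C_tx_t+w_t,\qquad t\ge0.
\]
The $w_t$ are independent standard Gaussian vectors, and $x_0$, $(w_t)$ and the coefficients are independent. Let $\mathcal Y_t$ be generated by the coefficients and $y_0,\dots,y_{t-1}$. The optimal filter is $\hat x_t=\E[x_t\mid\mathcal Y_t]$. Put
\[
\Phi_{t,s}=A_{t-1}\cdots A_s,\qquad G_{t,s}=\sum_{k=s}^{t-1}\Phi_{k,s}^\top C_k^\top C_k\Phi_{k,s}.
\]

Fix $b\ge3$ and positive integers $\tau,q,d$. The letter $c$ denotes positive constants that depend only on $b,\tau,q,d$, and $X\lesssim Y$ means $X\le cY$. In particular, \emph{no constant depends on $m$}. Symmetric matrices are ordered as quadratic forms. The singular values of $M$ are $s_i(M)$, and $M[S,S']$ is the submatrix with rows $S$ and columns $S'$. An empty determinant equals $1$.

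The first assumption is in force throughout. Its class of initial conditions is that of \cite{RAV}.

\begin{asu}\label{uco}
Almost surely $\|A_t\|\le b$, $\|C_t\|\le1$ and $G_{t+\tau,t}\ge b^{-1}I$. Moreover $x_0=x_0'+\bar x_0$, where $x_0'$ is square integrable and $\bar x_0$ is an independent Gaussian vector with covariance at least $b^{-1}I$.
\end{asu}

The second is assumed only in statements about localisation.

\begin{asu}\label{loc}
We have $\Lambda=(\Z/L\Z)^d\times\{1,\dots,p\}$ with $p\le q$, and $\dist$ is the maximum distance on the torus. Almost surely $C_t$ is diagonal, $A_t(i,k)=0$ for $\dist(i,k)>q$, and
\[
x(i)^2\le b\sum_{s=t}^{t+\tau-1}\ \sum_{\dist(k,i)\le q}(C_s\Phi_{s,t}x)(k)^2\qquad\text{for all }x\in\mathbb R^\Lambda,\ i\in\Lambda.
\]
\end{asu}

Sparse observations are allowed. For example, a chain with constant nonzero nearest neighbour couplings may be observed at pairs of adjacent sites with any fixed spacing.

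For a deterministic system noise covariance $Q\ge0$, the Riccati map is
\begin{equation}\label{ric}
\Ric^Q_t(P)=\min_H\big[(A_t-HC_t)P(A_t-HC_t)^\top+HH^\top\big]+Q .
\end{equation}
The minimum is attained at the Kalman gain $H=A_tPC_t^\top(I+C_tPC_t^\top)^{-1}$. Write $\Ric^Q_{t,s}=\Ric^Q_{t-1}\circ\dots\circ\Ric^Q_s$, and omit $Q$ when it is zero.

\begin{defn}\label{est}
We consider three approximations of $\hat x_t$.
\begin{enumerate}
\item For $t\ge n\ge\tau$, the window estimator $x^{\mathrm{win},n}_t$ is the value at time $t$ of the least squares fit of a trajectory to $y_{t-n},\dots,y_{t-1}$.
\item The local estimator $x^{\mathrm{loc},n}_t(i)$ is the minimum variance linear estimator of $x_t(i)$ from
\[
\{y_s(k):\ t-n\le s<t,\ \dist(k,i)\le n\}
\]
that is unbiased for every value of $x_{t-n}$, given the coefficients.
\item For $\epsilon\ge0$, the inflated Kalman filter is
\[
X^\epsilon_{t+1}=A_tX^\epsilon_t+H_t(y_t-C_tX_t^\epsilon),\qquad P^\epsilon_t=\Ric_{t,0}^{\epsilon^2I}(P_0),
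\]
where $H_t$ is the gain of $P_t^\epsilon$. Its initial values $X_0,P_0$ are deterministic, with $P_0\ge b^{-1}I$ and $\E(x_0-X_0)(x_0-X_0)^\top\le bI$.
\end{enumerate}
\end{defn}

We shall see that the local estimator exists for $n\ge n_0$, where $n_0$ is a sufficiently large constant. Its cost per site is bounded independently of $m$ and $t$. The inflated filter is run on the noise free data. Its matrix $P^\epsilon_t$ is also the optimal error covariance for a Gaussian signal that does have system noise $\epsilon^2I$.

\begin{defn}
The finite time entropy per coordinate is
\[
h_n=\frac1{nm}\,\E\sum_i\log^+s_i(\Phi_{n,0}).
\]
\end{defn}

The sum is the logarithm of the norm of $\Phi_{n,0}$ on the exterior algebra. Hence $nh_n$ is subadditive, and $h_n\to h:=\inf_nh_n$. The limit $h$ is the mean sum of the positive Lyapunov exponents, divided by $m$.

\section{Asymptotic properties of the filter for stationary coefficients}\label{S3}

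We first enclose all relevant error covariances between two solutions of the Riccati equation and estimate their difference. We then pass to the estimators.

\subsection{Comparison of solutions of the Riccati equation}

By \eqref{ric}, $\Ric^Q_t(P)$ is increasing in $P$ and $Q$, and $\Ric_t(\kappa P)\ge\kappa\Ric_t(P)$ for $0\le\kappa\le1$. For $n\ge\tau$ define
\[
\oP^{n,Q}_t=\lim_{\lambda\to\infty}\Ric^Q_{t,t-n}(\lambda I),\qquad \uP_t=\Ric_{t,0}\big((2b)^{-1}I\big).
\]
In the model with noise $Q$, the window estimator of length $\tau$ has an error that is a bounded linear function of the last $\tau$ system and observation noises. So the limit exists, and there is a constant $B\ge1$ with
\begin{equation}\label{bdd}
\oP_t^{n,Q}\le B(1+\|Q\|)I .
\end{equation}
The matrix $\oP^{n,Q}_t$ dominates $\Ric^Q_{t,t-n}(P)$ for every $P$. It decreases in $n$, and $\Ric^Q_t(\oP_t^{n,Q})=\oP_{t+1}^{n+1,Q}$. For $Q=0$ it is the error covariance $\oP^n_t$ of $x_t^{\mathrm{win},n}$.

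Let $\varphi_t(P)=\log\det(I+C_tPC_t^\top)$. Given the coefficients, the innovations of a Gaussian model are independent. So the sum of $\varphi_t$ along a Riccati solution is the logarithm of the determinant of the covariance of the observations. In particular,
\begin{equation}\label{gram}
\sum_{k=s}^{t-1}\varphi_k(\Ric_{k,s}(P))=\log\det(I+PG_{t,s}).
\end{equation}
To include system noise, define $F$ on sequences $(x_0,\dots,x_{T-1})$ by $(Fx)_0=x_0$ and $(Fx)_t=x_t-A_{t-1}x_{t-1}$. Thus $\det F=1$. Put $M_T=F^{-\top}\diag(C_t^\top C_t)F^{-1}$. If $Fx$ is Gaussian with block diagonal covariance $\Sigma=\diag(\Sigma_t)$, the corresponding Riccati solution $P_t$ satisfies
\begin{equation}\label{info}
\sum_{t<T}\varphi_t(P_t)=\log\det(I+\Sigma M_T).
\end{equation}
The central quantity is
\[
J(R)=\limsup_{T\to\infty}\frac1{mT}\,\E\log\det(I+e^{-2R}M_T),\qquad R\ge3.
\]
It is twice the information rate per coordinate at noise level $e^{-R}$. Since $\|F\|\le1+b$,
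\begin{equation}\label{JF}
\det(I+e^{-2R}M_T)\le\det(F^\top F+e^{-2R}I)\le c^{\,mT}.
\end{equation}

In this subsection $Q=e^{-2R}I+e^{2R}\Pi$, where $\Pi$ is a deterministic coordinate projection of rank at most $\beta m$. The large noise on $\Pi$ will be used to cut the lattice into boxes.

\begin{lem}\label{upper}
For $n\ge2\tau$ we have $m^{-1}\E\varphi_0(\oP_0^{n,Q})\le J(R)+cR(\beta+1/n)$.
\end{lem}

\begin{proof}
Let $\Sigma_t=Q+B(1+\|Q\|)I$ when $n-\tau$ divides $t$, and $\Sigma_t=Q$ otherwise. At multiples of $n-\tau$, the solution in \eqref{info} satisfies $P_t\ge\Sigma_t\ge\oP_t^{\tau,Q}$. By monotonicity, $P_t\ge\oP_t^{n,Q}$ for all $t\ge0$. Since $\Sigma^{-1}\le e^{2R}I$,
\[
\log\det(I+\Sigma M_T)=\log\det\Sigma+\log\det(\Sigma^{-1}+M_T)
\le\log\det(e^{2R}\Sigma)+\log\det(I+e^{-2R}M_T).
\]
At most $\beta mT+m\lceil T/(n-\tau)\rceil$ entries of the diagonal matrix $e^{2R}\Sigma$ differ from $1$, and they are at most $ce^{4R}$. Take expectations, divide by $mT$ and let $T\to\infty$.
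\end{proof}

For $k\ge\tau$ put $a_k=m^{-1}\E\varphi_0(\oP_0^k)$. This sequence is nonincreasing, and $0\le a_k\lesssim1$.

\begin{lem}\label{lower}
For all $t,T\ge1$,
\begin{align}
2h_T&\le\frac1T\sum_{k=\tau}^{T+\tau-1}a_k+\frac cT,\label{ces}\\
\frac1m\E\varphi_t(\uP_t)&\ge2h_T-c\Big(\frac1t+\frac tT\Big).\label{low}
\end{align}
\end{lem}

\begin{proof}
Observability gives $G_{T+\tau,0}\ge b^{-1}\Phi_{T,0}^\top\Phi_{T,0}$. Hence $\E\log\det(I+G_{T+\tau,0})\ge2mTh_T-m\log b$. Expand the left side by \eqref{gram} with $P=I$. The terms with $k<\tau$ are at most $cm$, and $\Ric_{k,0}(I)\le\oP_k^k$ for the others. This proves \eqref{ces}. By monotonicity, it follows that $a_k\ge2h_T-ck/T$.

Let $\kappa=(2bB)^{-1}$ and $0\le k<t$. By \eqref{bdd}, $(2b)^{-1}I\ge\kappa\oP^\tau_{k-t}$. Therefore
\[
\Ric_{0,k-t}\big((2b)^{-1}I\big)\ge\kappa\oP_0^{\tau+t-k}\ge\kappa\oP_0^{\tau+t}.
\]
Apply $\varphi_k\circ\Ric_{k,0}$, take expectations and sum over $k$. Stationarity and \eqref{gram} give
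\[
t\,\E\varphi_t(\uP_t)\ge\E\log\det(I+\kappa\oP_0^{\tau+t}G_{t,0})
\ge m\log\kappa+m\sum_{k<t}a_{\tau+t+k}.
\]
The lower bound on $a_k$ now gives \eqref{low}.
\end{proof}

\begin{lem}\label{gap}
For $t\ge n\ge2\tau$, the matrix $\Delta P=\oP_t^{n,Q}-\uP_t\ge0$ satisfies
\[
\frac1m\E\log\det(I+\Delta P)\lesssim\big(J(R)-2h_{t^2}\big)_++R\Big(\beta+\frac1n\Big).
\]
\end{lem}

\begin{proof}
Let $G=G_{t+\tau,t}$. For $k\ge t$ we have $\Ric_{k,t}(\oP_t^{n,Q})\le\oP_k^{n,Q}$ and $\Ric_{k,t}(\uP_t)=\uP_k$. By \eqref{gram},
\[
\log\det(G^{-1}+\oP_t^{n,Q})-\log\det(G^{-1}+\uP_t)\le\sum_{k=t}^{t+\tau-1}\big[\varphi_k(\oP_k^{n,Q})-\varphi_k(\uP_k)\big].
\]
Since $G^{-1}+\uP_t\le(b+B)I$, the left side is at least
\[
\log\det\big(I+(b+B)^{-1}\Delta P\big)\ge(b+B)^{-1}\log\det(I+\Delta P).
\]
Bound the expectation of the right side by Lemma~\ref{upper} and by \eqref{low} with $T=t^2$.
\end{proof}

\subsection{Approximation of the conditional expectation}

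\begin{thm}\label{general}
Let $t\ge n\ge n_0$, $R\ge3$ and $0\le\epsilon\le e^{-R}$. Under Assumption~\ref{uco}, and Assumption~\ref{loc} for the second quantity, each of
\[
\E\|x_t^{\mathrm{win},n}-\hat x_t\|^2,\qquad
\E\|x_t^{\mathrm{loc},n}-\hat x_t\|^2,\qquad
\E\|X_t^\epsilon-\hat x_t\|^2,\qquad
\E\tr(P_t^\epsilon-P_t^0)
\]
is at most
\begin{equation}\label{bound}
cm\Big[\big(J(R)-2h_{t^2}\big)_++\frac Rn+e^{-R}\Big].
\end{equation}
\end{thm}

\begin{remark}
The bounds for the window and local estimators do not depend on the law of $x_0'$, although $\hat x_t$ is in general a nonlinear function of the observations.
\end{remark}

\begin{proof}
Revealing $x_0'$ can only reduce the optimal error, and it leaves a Gaussian problem with initial covariance at least $b^{-1}I$. So $\E\|\hat x_t-x_t\|^2\ge\E\tr\uP_t$. By orthogonality, every square integrable $\mathcal Y_t$-measurable $Z$ satisfies
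\begin{equation}\label{orth}
\E\|Z-\hat x_t\|^2=\E\|Z-x_t\|^2-\E\|\hat x_t-x_t\|^2\le\E\|Z-x_t\|^2-\E\tr\uP_t .
\end{equation}

\emph{Window estimator and inflation.} Take $\Pi=0$. Then $\Delta P\le2BI$, so $\tr\Delta P\lesssim\log\det(I+\Delta P)$. By Lemma~\ref{gap}, $\E\tr\Delta P$ is bounded by \eqref{bound}. The matrices $\oP_t^n$, $P_t^0$ and $P_t^\epsilon$ all lie between $\uP_t$ and $\oP_t^{n,Q}$. This proves the first and the last bound.

Let $\Psi_t=(A_{t-1}-H_{t-1}C_{t-1})\cdots(A_0-H_0C_0)$. The error $x_t-X_t^\epsilon$ is the sum of $\Psi_t(x_0-X_0)$ and a linear function of the $w_s$. Iterating \eqref{ric} shows that the latter has conditional covariance at most $P_t^\epsilon$. Hence
\[
\E\|x_t-X^\epsilon_t\|^2\le\E\tr P_t^\epsilon+b\,\E\tr\Psi_t\Psi_t^\top .
\]
If the same gains are used in \eqref{ric} with initial value $P_0/2$, the result is
\[
P_t^\epsilon-\tfrac12\Psi_tP_0\Psi_t^\top\ge\Ric^{\epsilon^2I}_{t,0}(P_0/2)\ge\uP_t.
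\]
Thus $\Psi_t\Psi_t^\top\le2b\,\Delta P$, and \eqref{orth} gives the third bound.

\emph{Local estimator.} Partition $\Lambda$ into boxes $\Lambda_\alpha$ with sides between $n/8$ and $n/2$, using a single box if $L\le n$. Let $\Lambda_\alpha^+$ consist of the sites within distance $q(\tau+1)$ of $\Lambda_\alpha$. For $n\ge n_0$, it lies within distance $n$ of each point of $\Lambda_\alpha$. Let $\Pi$ project onto the sites within distance $q$ of a box other than their own. We may take $\beta\lesssim1/n$.

For a trajectory $x=(x_s)_{t-n\le s\le t}$ of the dynamics, put
\[
\mathcal E_\alpha(x)=\sum_{s=t-n}^{t-1}\sum_{k\in\Lambda_\alpha^+}(C_sx_s)(k)^2 .
\]
Apply local observability at the times $s\le t-\tau$. For $s>t-\tau$, first express $x_s(i)$ through the values of $x_{t-\tau}$ within distance $q\tau$. Summing gives
\begin{equation}\label{locobs}
\sum_{s=t-n}^t\sum_{i\in\Lambda_\alpha}x_s(i)^2\lesssim\mathcal E_\alpha(x).
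\end{equation}
Let $f$ be supported in $\Lambda_\alpha$. By least squares duality, the least variance of an unbiased linear estimator of $\langle f,x_t\rangle$ from the observations in $\Lambda_\alpha^+$ during the window is
\[
f^\top\Xi_\alpha f:=\sup_x\big[2\langle f,x_t\rangle-\mathcal E_\alpha(x)\big],
\]
where the supremum is over trajectories. By \eqref{locobs}, the block diagonal matrix $\Xi=\bigoplus_\alpha\Xi_\alpha$ satisfies $\Xi\le cI$. So the local estimator exists, and $\E\|x_t^{\mathrm{loc},n}-x_t\|^2\le\E\tr\Xi$.

We now compare $\Xi$ with $\oP_t^{n,Q}$. For an arbitrary sequence $z=(z_s)_{t-n\le s\le t}$, put $u_s=z_{s+1}-A_sz_s$ and
\[
\mathcal E(z)=\sum_{s=t-n}^{t-1}\big(\|C_sz_s\|^2+u_s^\top Q^{-1}u_s\big).
\]
This is the posterior precision form of the model with noise $Q$ and a flat prior. Thus
\[
f^\top\oP_t^{n,Q}f=\sup_z\big[2\langle f,z_t\rangle-\mathcal E(z)\big].
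\]
Given one trajectory $x^\alpha$ for each box, let $z$ equal $x^\alpha$ on $\Lambda_\alpha$. Then $u_s=\Pi u_s$, and
\[
\sum_s\|u_s\|^2\lesssim\sum_s\|z_s\|^2\lesssim\sum_\alpha\mathcal E_\alpha(x^\alpha)
\]
by \eqref{locobs}. Since $C_s$ is diagonal, $\mathcal E(z)\le(1+ce^{-2R})\sum_\alpha\mathcal E_\alpha(x^\alpha)$. Taking the supremum over all the $x^\alpha$ gives $\Xi\le(1+ce^{-2R})\oP_t^{n,Q}$. Together with $\Xi\le cI$, this yields
\[
\Xi-\uP_t\le\Delta P+ce^{-2R}I,\qquad\Xi-\uP_t\le cI .
\]
Apply the monotonicity of ordered eigenvalues to both inequalities, and use $\min(c,\lambda)\lesssim\log(1+\lambda)$ for $\lambda\ge0$. We obtain
\[
\tr(\Xi-\uP_t)\lesssim\log\det(I+\Delta P)+me^{-2R}.
\]
Lemma~\ref{gap} and \eqref{orth} complete the proof.
\end{proof}

\subsection{A criterion for uniformity in the dimension}

\begin{lem}\label{block}
If $\ell$ is a positive integer and $R\ge4\ell\log b$, then $J(R)\le2h_\ell+3/\ell$.
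\end{lem}

\begin{proof}
By \eqref{info}, the determinant defining $J$ increases with $T$. So we may take $T$ to be a multiple of $\ell$. Let $\gamma=\ell b^\ell$, so that $e^{-R}\gamma^2\le1$.

If $Fx=u$, the sampled sequence $\tilde x=(x_{k\ell})_k$ solves $\tilde F\tilde x=\gamma\Theta u$. Here $\tilde F$ is defined like $F$ from the matrices $\Phi_{(k+1)\ell,k\ell}$, and $\|\Theta\|\le1$. Variation of constants within each block gives $\|x\|^2\le\gamma^2(\|\tilde x\|^2+\|u\|^2)$. Consequently
\[
I+e^{-2R}M_T\le(1+\gamma^{-2})\big(I+\Theta^\top\tilde F^{-\top}\tilde F^{-1}\Theta\big).
\]
Since $\det\tilde F=1$, it follows that
\[
\log\det(I+e^{-2R}M_T)\le mT/\ell+\log\det(I+\tilde F\tilde F^\top).
\]
The diagonal blocks of $I+\tilde F\tilde F^\top$ are $2I$ and the matrices $2I+\Phi\Phi^\top$ with $\Phi=\Phi_{(k+1)\ell,k\ell}$. By Fischer's inequality, the last term has expectation at most $(T/\ell)(m\log3+2m\ell h_\ell)$.
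\end{proof}

Taking $R=4\ell\log b$, we can therefore replace \eqref{bound} by
\begin{equation}\label{bound2}
cm\Big[(h_\ell-h_{t^2})_++\frac1\ell+\frac\ell n\Big],\qquad\text{provided }\epsilon\le b^{-4\ell}.
\end{equation}
For the converse, take $x_0\sim\mathcal N(0,I)$, $X_0=0$ and $P_0=I$, and define the long time losses
\begin{gather*}
\mathsf M(n)=\limsup_{t\to\infty}\frac1m\E\|x_t^{\mathrm{win},n}-\hat x_t\|^2,\qquad
\mathsf L(n)=\limsup_{t\to\infty}\frac1m\E\|x_t^{\mathrm{loc},n}-\hat x_t\|^2,\\
\mathsf N(\epsilon)=\limsup_{t\to\infty}\frac1m\E\tr(P_t^\epsilon-P_t^0).
\end{gather*}

\begin{thm}\label{crit}
Consider a family of systems satisfying Assumption~\ref{uco} with common constants. The following statements, each understood uniformly over the family, are equivalent:
\begin{enumerate}
\item[(i)] $h_n\to h$ as $n\to\infty$;
\item[(ii)] $\mathsf M(n)\to0$ as $n\to\infty$;
\item[(iii)] $\mathsf N(\epsilon)\to0$ as $\epsilon\to0$.
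\end{enumerate}
If Assumption~\ref{loc} also holds with common constants, they are equivalent to
\begin{enumerate}
\item[(iv)] $\mathsf L(n)\to0$ as $n\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $h_{t^2}\ge h$, the bound \eqref{bound2} shows that (i) implies the other statements. The Gauss--Markov theorem and \eqref{orth} give $\mathsf M\le\mathsf L$, so (iv) implies (ii).

Lemmas~\ref{upper} and~\ref{block} give $\lim_ta_t\le2h$. Hence $\limsup_tm^{-1}\E\varphi_t(P_t^0)\le2h$. Also $\varphi_t(P')-\varphi_t(P)\le\tr(P'-P)$ whenever $P'\ge P$.

Take $P=P_t^0$ and $P'=\oP_t^k$, and let $t\to\infty$. This gives $a_k\le2h+\mathsf M(k)$. Since $\mathsf M\le B$, \eqref{ces} shows that (ii) implies (i).

Take instead $P'=P_t^\epsilon$ with $\epsilon=e^{-R}$. This dominates the solution in \eqref{info} for $\Sigma=\epsilon^2I$, so $J(R)\le2h+\mathsf N(e^{-R})$. Theorem~\ref{general} then gives $\mathsf M(n)\lesssim\mathsf N(e^{-R})+R/n+e^{-R}$. Thus (iii) implies (ii).
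\end{proof}

\begin{cor}\label{large}
Let systems indexed by $j$ satisfy Assumptions~\ref{uco} and~\ref{loc} with common constants. Suppose that for each fixed $k$, the entropy $h_k$ has a limit as $j\to\infty$. Then
\[
\lim_{n\to\infty}\ \sup_{t\ge n}\ \limsup_{j\to\infty}\ \frac1m\E\|x_t^{\mathrm{loc},n}-\hat x_t\|^2=0 .
\]
\end{cor}

\begin{proof}
Call the limits $h_k^\infty$. The sequence $kh_k^\infty$ is subadditive, so $h_k^\infty$ tends to its infimum. Use \eqref{bound2} with $\ell=\lceil\sqrt n\rceil$.
\end{proof}

Since $0\le h_k\le\log b$, the hypothesis on $h_k$ always holds along a subsequence. The real difficulty is therefore at times that are long compared with the size of the system. We turn to it next.

\section{Small noise analysis for random coefficients}\label{S4}

\begin{asu}\label{rand}
\textup{(a)} To each $t\in\Z$ and $i\in\Lambda$ are attached $v_t(i)\in\mathbb R$ and $\xi_t(i)\in\mathbb R^q$. All their scalar coordinates are independent, take values in $[-b,b]$, and have densities that are bounded by $b$ and do not depend on $t$. With $V_t=\diag(v_t)$, the dynamics has one of the forms
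\[
A_t=K_t+V_t\quad\text{(additive)},\qquad A_t=V_tK_t\quad\text{(multiplicative)}.
\]
Here $K_t=K(\xi_t,\dots,\xi_{t-q})$, where $K$ is a matrix of polynomials of degree at most $q$ and each scalar argument occurs in at most $q$ rows. A constant $K$ is allowed.

\textup{(b)} One of the following two conditions holds.
\begin{itemize}
\item Reciprocal case: $K_t$ depends on $\xi_t$ alone, and $A_t^\top$ has the same law as $A_t$.
\item Homogeneous case: a group $\Gamma$ of permutations of $\Lambda$, with at most $q$ orbits, preserves the laws of $v_t$ and $\xi_t$ and satisfies $K(\gamma\xi)=\gamma K(\xi)\gamma^{-1}$ for $\gamma\in\Gamma$. If there are several orbits, they are the vertices of a strongly connected directed graph without loops. For each of its arcs $(O,O')$, there are $U\subset O$ and $U'\subset O'$ with
\[
|U|=|U'|\ge m/b,\qquad\E\log|\det A_0[U,U']|\ge-bm.
\]
\end{itemize}
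\end{asu}

\begin{remark}
The homogeneous case includes any bounded convolution $K$ on a torus, with identically distributed growth rates. The multiplicative form is then the random multiplier model for the tangent dynamics of a coupled map lattice; see for instance \cite{IPRT}. Several orbits correspond to several variables per site, and the last condition says that these variables are coupled. The reciprocal case includes $K+V_t$ for any bounded symmetric $K$, with arbitrary geometry, boundaries and site dependent laws.
\end{remark}

Put $\omega(\epsilon)=\log\log\frac1\epsilon\big/\log\frac1\epsilon$ and $\omega(0)=0$.

\begin{thm}\label{main}
Under Assumptions~\ref{uco} and~\ref{rand}, for all $t\ge n\ge n_0$ and $0\le\epsilon\le e^{-3}$,
\begin{align*}
\frac1m\E\|x_t^{\mathrm{win},n}-\hat x_t\|^2&\lesssim\sqrt{\frac{\log n}n},\\
\frac1m\E\|X_t^\epsilon-\hat x_t\|^2+\frac1m\E\tr(P_t^\epsilon-P_t^0)&\lesssim\sqrt{\frac{\log t}t}+\omega(\epsilon).
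\end{align*}
If Assumption~\ref{loc} also holds, then
\[
\frac1m\E\|x_t^{\mathrm{loc},n}-\hat x_t\|^2\lesssim\sqrt{\frac{\log n}n}.
\]
\end{thm}

In view of Theorem~\ref{general}, the task is to prove that
\begin{equation}\label{goal}
J(R)-2h\lesssim\frac{\log R}R\qquad(R\ge3).
\end{equation}

We make time periodic. For $T>q+1$, construct $A_t^\circ$, $t\in\Z/T\Z$, from $(v_t,\xi_t)_{0\le t<T}$, reading the lags modulo $T$. Each $A_t^\circ$ has the law of $A_0$, and $A_t^\circ=A_t$ for $q\le t<T$. On the set $\Omega=(\Z/T\Z)\times\Lambda$, of size $N=mT$, define
\[
(Dx)_t=A_t^\circ x_t-x_{t+1}\quad\text{(additive)},\qquad
(Dx)_t=x_t-A_{t-1}^\circ x_{t-1}\quad\text{(multiplicative)}.
\]
Row $a$ of $D$ has its own growth rate $v_a$, which occurs in no other row. The row equals $v_ae_a+r_a$ in the additive case and $e_a+v_ar_a$ in the multiplicative case, where $e_a$ is the coordinate vector and $r_a$ depends only on $\xi$. So $\det D$ is a nonzero polynomial, and $D$ is almost surely invertible. We shall use Jacobi's identity
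\begin{equation}\label{jac}
|\det D^{-1}[S,S']|=|\det D[S'^{\,c},S^c]|\,/\,|\det D| .
\end{equation}

\subsection{Minors of the inverse}

Call a random pair $(S,S')$ of subsets of $\{1,\dots,N\}$ with $|S|=|S'|$ \emph{balanced} if each index is as likely to belong to $S$ as to $S'$. Write $\mathbf E$ for the average over such a pair. The first lemma is deterministic. Its proof is an instance of Gurvits' induction \cite{Gurvits}; compare \cite{AOG,SV}.

\begin{lem}\label{cap}
For every real $N\times N$ matrix $G$, every $\eta>0$ and every balanced pair,
\[
\mathbf E\log|\det G[S,S']|^2\le N\eta+\log\sum_{W\subset\{1,\dots,N\}}\eta^{-|W|}|\det G[W,W]|^2 .
\]
\end{lem}

\begin{proof}
A polynomial is called stable if it is zero, or has no root with all coordinates in the open upper half plane. Stability is preserved by positive scaling of a variable, identification of variables, differentiation, and setting a variable equal to a real number \cite[Lemma~2.4]{Wagner}.

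By the Cauchy--Binet formula,
\[
f_N(z,z'):=\det\big(\diag(z)+G\diag(z')G^\top\big)=\sum_{|S|=|S'|}|\det G[S,S']|^2\prod_{a\notin S}z_a\prod_{a\in S'}z'_a .
\]
This polynomial is stable, because the matrix has positive definite imaginary part when all the variables lie in the upper half plane. Define
\[
f_{a-1}=(1+\eta)\big(\partial_{z_a}+\eta^{-1}\partial_{z'_a}\big)f_a\Big|_{z_a=z'_a=0}.
\]
Each $f_a$ has nonnegative coefficients. It is stable, since each step substitutes $z_a=s$ and $z'_a=s/\eta$ and differentiates at $s=0$. The monomials that survive all the steps contain exactly one of $z_a,z'_a$ for each $a$, which means that $S=S'$. Thus
\[
f_0=(1+\eta)^N\sum_W\eta^{-|W|}|\det G[W,W]|^2 .
\]

Fix $z_i=z'_i=\zeta_i>0$ for $i<a$, and write $f_a=\alpha_0+\alpha_1z_a+\alpha_2z'_a+\alpha_3z_az'_a$. Stability forces $\alpha_0\alpha_3\le\alpha_1\alpha_2$. Otherwise $z_a=\sqrt{-1}$ would give a root $z'_a$ in the upper half plane. Hence
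\[
\inf_{\zeta_a>0}\frac{f_a|_{z_a=z'_a=\zeta_a}}{\zeta_a}=\alpha_1+\alpha_2+2\sqrt{\alpha_0\alpha_3}\le(1+\eta)\alpha_1+(1+\eta^{-1})\alpha_2=f_{a-1}.
\]
By induction, $\inf_{\zeta>0}f_N(\zeta,\zeta)/\prod_a\zeta_a\le f_0$. On the other hand, for each $\zeta>0$ and each pair,
\[
\log\frac{f_N(\zeta,\zeta)}{\prod_a\zeta_a}\ge\log|\det G[S,S']|^2+\sum_{a\in S'}\log\zeta_a-\sum_{a\in S}\log\zeta_a .
\]
The last two sums cancel under $\mathbf E$.
\end{proof}

The principal minors are controlled by the randomness of the growth rates.

\begin{lem}\label{weg}
For $0<\eta\le1$ we have $\E\log\sum_W\eta^{|W|}|\det D^{-1}[W,W]|^2\lesssim N\sqrt\eta$.
\end{lem}

\begin{proof}
Identify $\Omega$ with $\{1,\dots,N\}$ and let
\[
Z_a=\sum_{W\subset\{1,\dots,a\}}\eta^{|W|}|\det D[W^c,W^c]|^2.
\]
By \eqref{jac}, we must bound $\E\log(Z_N/Z_0)$. Condition on all the variables except $v=v_a$. The vector
\[
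g(v)=\big(\eta^{|W|/2}\det D[W^c,W^c]\big)_{W\subset\{1,\dots,a-1\}}
\]
is affine in $v$, and $Z_{a-1}=\|g(v)\|^2$. Deleting row and column $a$ from a minor has the same effect as replacing row $a$ by $e_a$. So $Z_a-Z_{a-1}$ equals $\eta\|g'\|^2$ in the additive case and $\eta\|g(0)\|^2$ in the multiplicative case.

Let $v_*$ minimise $\|g\|$ on $\mathbb R$. Then $\|g(v)\|\ge|v-v_*|\,\|g'\|$, and $\|g(0)\|\le\|g(v)\|+b\|g'\|$. In both cases,
\[
\frac{Z_a}{Z_{a-1}}\le1+\eta\Big(1+\frac b{|v-v_*|}\Big)^2\le(1+2\eta)\Big(1+\frac{2\eta b^2}{|v-v_*|^2}\Big).
\]
The density of $v$ is at most $b$, and $\int_{\mathbb R}\log(1+\lambda^2/u^2)\,du=2\pi\lambda$. Hence $\E\log(Z_a/Z_{a-1})\lesssim\sqrt\eta$. Sum over $a$.
\end{proof}

Symmetry now transfers this bound to all minors. This is the only use of Assumption~\ref{rand}(b).

\begin{lem}\label{mean}
For deterministic $S,S'\subset\Omega$ with $|S|=|S'|=k$, and $0<\eta\le1/e$,
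\[
\E\log|\det D^{-1}[S,S']|\lesssim k\log(1/\eta)+N\sqrt\eta .
\]
\end{lem}

\begin{proof}
Let $\psi(S,S')=\E\log|\det(\eta D^{-1})[S,S']|$. The logarithm of the modulus of a nonzero polynomial is locally integrable, so $\psi$ is well defined in $[-\infty,\infty)$. Apply Lemma~\ref{cap} to $G=\eta D^{-1}$, and then Lemma~\ref{weg}. For every balanced pair independent of $D$, we get
\begin{equation}\label{bal}
\mathbf E\psi\lesssim N\sqrt\eta .
\end{equation}
Also, $\psi$ is invariant under cyclic shifts of time. It suffices to show that $\psi(S,S')\lesssim k\log(1/\eta)+N\sqrt\eta$.

In the reciprocal case, let $\vartheta(t,i)=(-t,i)$. Then $\vartheta D^\top\vartheta$ has the law of $D$, so $\psi(S,S')=\psi(\vartheta S',\vartheta S)$. Choose one of these two pairs with equal probability and apply a uniform time shift. The result is balanced, so \eqref{bal} gives $\psi(S,S')\lesssim N\sqrt\eta$.

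In the homogeneous case, $\psi$ is invariant under $\tilde\Gamma=(\Z/T\Z)\times\Gamma$. For $U\subset\Lambda$ write $\tilde U=(\Z/T\Z)\times U$. Define the imbalance of a pair to be the vector $(|S\cap\tilde O|-|S'\cap\tilde O|)_O$, indexed by the orbits of $\Gamma$. A random pair with mean imbalance zero becomes balanced when it is moved by an independent uniform element of $\tilde\Gamma$. If there is only one orbit, this finishes the proof.

Otherwise, for an arc $\sigma=(O,O')$ with sets $U,U'$, let $S_\sigma=\Omega\setminus\tilde U'$ and $S'_\sigma=\Omega\setminus\tilde U$. This pair has imbalance $T|U|(e_O-e_{O'})$, where $T|U|\ge N/b$. Since $U$ and $U'$ are disjoint,
\[
|\det D[\tilde U,\tilde U']|=\prod_t|\det A_t^\circ[U,U']|.
\]
By \eqref{jac} and $\|D\|\le1+b$, we have $\psi(S_\sigma,S'_\sigma)\ge-cN\log(1/\eta)$.

By strong connectivity, the negative of the imbalance of $(S,S')$ is a sum of at most $qk$ vectors $e_O-e_{O'}$ that correspond to arcs. So it is cancelled by giving the pairs $(S_\sigma,S'_\sigma)$ weights $\lambda_\sigma\ge0$ with $\sum_\sigma\lambda_\sigma\le bqk/N$. Choose among $(S,S')$ and these pairs with probabilities proportional to $1$ and the $\lambda_\sigma$. Then \eqref{bal} gives
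\[
\psi(S,S')+\sum_\sigma\lambda_\sigma\psi(S_\sigma,S'_\sigma)\lesssim(1+bq)N\sqrt\eta,
\]
and the claim follows.
\end{proof}

\subsection{Concentration and proof of the main theorem}

\begin{lem}\label{conc}
Let $\xi_1,\dots,\xi_{N'}$ be independent, with values in $[-b,b]$ and densities at most $b$. Let $f$ be a nonzero polynomial of degree at most $r$ in each variable, and $X=\log|f(\xi)|$. Then
\[
\E e^{\theta(X-\E X)}\le e^{c'\theta^2N'}\qquad\text{for }|\theta|\le1/(4r),
\]
where $c'$ depends only on $b$ and $r$.
\end{lem}

\begin{proof}
Let $X^{(j)}$ be obtained by replacing $\xi_j$ with an independent copy $\xi'_j$. Given the other variables, $f$ is almost surely a nonzero polynomial in $\xi_j$, with at most $r$ complex roots $z$. Hence
\[
|X-X^{(j)}|\le\sum_z\Big[\log\Big(1+\frac{2b}{|\xi_j-z|}\Big)+\log\Big(1+\frac{2b}{|\xi'_j-z|}\Big)\Big].
\]
The mean of $(1+2b/|\xi_j-z|)^{1/2}$ is bounded uniformly in $z$. By H\"older's inequality, $\exp(|X-X^{(j)}|/2r)$ has bounded conditional mean.

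The martingale differences of $X$ are $\Delta_j=\E[X-X^{(j)}\mid\xi_1,\dots,\xi_j]$. By Jensen's inequality, $\E[e^{|\Delta_j|/2r}\mid\xi_1,\dots,\xi_{j-1}]$ is bounded as well. Using $e^u\le1+u+u^2e^{|u|}$, we obtain
\[
\E[e^{\theta\Delta_j}\mid\xi_1,\dots,\xi_{j-1}]\le1+c'\theta^2\qquad\text{for }|\theta|\le1/(4r).
\]
Iterate over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We first prove \eqref{goal}. By \eqref{JF}, we may assume that $R$ is larger than any given constant. Put $\delta=e^{-R}$.

Up to order and signs, all but $(q+1)m$ rows of $F$ are rows of $D$. So $F^\top F\le D^\top D+E$, where $E\ge0$ has rank at most $(q+1)m$ and norm at most $(1+b)^2$. By \eqref{JF},
\[
\log\det(I+\delta^2M_T)\le\log\det(D^\top D+\delta^2I)+cmR=2\log|\det D|+\log Z+cmR,
\]
where
\[
Z=\det(I+\delta^2D^{-1}D^{-\top})=\sum_{|S|=|S'|}\delta^{2|S|}|\det D^{-1}[S,S']|^2 .
\]
Moreover,
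\[
|\det D|=|\det(I-A^\circ_{T-1}\cdots A^\circ_0)|\le\prod_i\big(1+b^qs_i(\Phi_{T,q})\big).
\]
Thus $\limsup_TN^{-1}\E\log|\det D|\le h$. It remains to show that $\E\log Z\lesssim N\log R/R$.

Every minor of $D$ is a polynomial in $(q+1)N$ independent variables, of degree at most $q^2(q+1)$ in each. Discard the terms of $Z$ that vanish identically. For the others, apply the Cauchy--Schwarz inequality and Lemma~\ref{conc} to the numerator and denominator in \eqref{jac}. Then use Lemma~\ref{mean} with $\eta=R^{-2}$. For $|S|=|S'|=k$ and all $\theta>0$ below a small constant,
\[
\E|\det D^{-1}[S,S']|^\theta\le\exp\big(c\theta k\log R+c\theta N/R+c\theta^2N\big).
\]
Choose $\theta=8\log R/R$. For large $R$ we have $\delta R^c\le e^{-R/2}$, and hence $(\delta R^c)^\theta\le R^{-4}$. Since $u\mapsto u^{\theta/2}$ is subadditive,
\[
\E Z^{\theta/2}\le e^{c\theta^2N}\sum_k\binom Nk^2R^{-4k}\le e^{c\theta^2N}(1+R^{-2})^{2N}.
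\]
By Jensen's inequality,
\[
\E\log Z\le\frac2\theta\log\E Z^{\theta/2}\lesssim N\theta+\frac N{\theta R^2}\lesssim N\frac{\log R}R .
\]
This proves \eqref{goal}.

Since $h_{t^2}\ge h$, the bound \eqref{bound} is now at most $cm(\log R/R+R/n)$. For the window and local estimators, take $R=\sqrt{n\log n}$. For the inflated filter, take $n=t$ and $R=\min\{\sqrt{t\log t},\log(1/\epsilon)\}$.
\end{proof}

\section{Optimality of the rates and the role of symmetry}\label{S5}

In this section $C_t=I$, $x_0\sim\mathcal N(0,I)$ and $P_0=I$. Our first example is advection with random amplification on $\Z/L\Z$:
\begin{equation}\label{adv}
x_{t+1}(i)=v_t(i)\,x_t(i-1),\qquad\log v_t(i)\text{ independent and uniform on }[-1,1].
\end{equation}
It satisfies Assumptions~\ref{uco}, \ref{loc} and~\ref{rand} with absolute constants.

\begin{thm}\label{sharp}
For the system \eqref{adv}, there is an absolute constant $c_0\in(0,1)$ with the following properties.
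\begin{enumerate}
\item[(i)] Let $n\ge1$, $t\ge n/c_0$ and $L\ge2t$. Let $Z$ be a square integrable $\mathcal Y_t$-measurable estimator. Suppose that each $Z(i)$ uses only the coefficients and the observations within distance $n$ of $i$, with unlimited memory. Then
\[
m^{-1}\E\|Z-\hat x_t\|^2\ge c_0n^{-1/2}.
\]
The same holds if $Z$ uses only the coefficients and $y_{t-n},\dots,y_{t-1}$.
\item[(ii)] For every $L$ and $0<\epsilon\le e^{-3}$, we have $\mathsf N(\epsilon)\ge c_0/\log(1/\epsilon)$.
\end{enumerate}
\end{thm}

\begin{remark}
The scalar recursion below belongs to the class of random matrix products studied by Derrida and Hilhorst \cite{DH}. Its inverse logarithmic behaviour in the balanced case is known; see \cite{GG}. We include the short argument that we need.
\end{remark}

\begin{proof}
Given the coefficients, the system splits into independent scalar problems along the characteristics. On each of them the noise free covariance obeys $P_{k+1}=v_k^2P_k/(1+P_k)$. Let $S_k=\sum_{j<k}\log v_j$. Then
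\begin{equation}\label{scalar}
\frac1{P_n}=\frac{e^{-2S_n}}{P_0}+\sum_{k<n}e^{-2(S_n-S_k)},\qquad
\sum_{k<T}\log(1+P_k)=\log\Big(1+P_0\sum_{k<T}e^{2S_k}\Big).
\end{equation}
Take $P_0=1$ and put $p_n=\E P_n$. The first identity gives $\frac12\oP^n_n\le P_n\le\oP^n_n\le e^2$ for $n\ge1$. Since $\E\max_{k<T}S_k$ is of order $\sqrt T$, the second identity shows that $\sum_{k<T}p_k$ is of order $\sqrt T$. The sequence $\E\oP_n^n$ is nonincreasing. Comparing its partial sums at $n$ and at a large fixed multiple of $n$, we conclude that $p_n$ is of order $n^{-1/2}$.

In both cases of (i), the estimator $Z(i)$ sees only the last $n$ observations on the characteristic through $(t,i)$. The unobserved variance $e^{2S_{t-n}}$ is at least $1$ with probability at least $1/2$, independently of the later multipliers. So $\E(Z(i)-x_t(i))^2\ge p_n/2$. The optimal error is $p_t$. By the equality in \eqref{orth}, the loss is at least $p_n/2-p_t$, which proves (i).

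For (ii), note that $P^\epsilon_t\ge\epsilon^2$ for all $t$. By monotonicity and \eqref{scalar}, the sum of $\E\log(1+P_t^\epsilon)$ over any $T\ge2$ consecutive times is at least $c\sqrt T-2\log(1/\epsilon)$. Take $T$ to be a large multiple of $\log^2(1/\epsilon)$. Then the time averages of $\E P_t^\epsilon$ over such blocks are at least $c/\log(1/\epsilon)$, whereas $p_t\to0$.
\end{proof}

Finally, the symmetry in Assumption~\ref{rand}(b) cannot be dropped. The mechanism is convective instability \cite{DK}: perturbations grow while they cross the domain, and then leave it.

\begin{thm}\label{open}
On $\{1,\dots,L\}$, let
\[
x_{t+1}(i)=3x_t(i-1)+v_t(i)x_t(i),\qquad x_t(0)=0,
\]
with the $v_t(i)$ independent and uniform on $[-\frac12,\frac12]$. This family satisfies Assumptions~\ref{uco}, \ref{loc} and~\ref{rand}\textup{(a)} with absolute constants. None of $\mathsf M(n)$, $\mathsf L(n)$ and $\mathsf N(\epsilon)$ tends to zero uniformly in $L$. With the boundary condition $x_t(0)=x_t(L)$, all the conclusions of Theorem~\ref{main} hold.
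\end{thm}

\begin{proof}
The assumptions are immediate, as is homogeneity for the periodic boundary condition. With the open boundary, let $K$ be three times the nilpotent shift. The entries of $\Phi_{n,0}$ are dominated in modulus by those of $(K+\frac12I)^n$, which tend to zero. So $h=0$ for every $L$.

If $x$ is supported in $\{1,\dots,L-n\}$, then $\|\Phi_{n,0}x\|\ge(5/2)^n\|x\|$. Hence $h_n\ge(1-n/L)\log(5/2)$ for $n<L$. Statement (i) of Theorem~\ref{crit} fails, and so do the other three.
\end{proof}

\end{document}
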